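# Steering Random Local Search with Two Opposite Objectives: The Best Accuracy under Random Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study what can be achieved by selecting between auxiliary objectives that are fixed before the problem is known. Random Local Search (RLS) on $N$ bits is controlled by a strategy which chooses, in each iteration, between an objective $g$ without ties and its opposite $-g$. Because of random exploration, each of the two is used with probability at least $\delta$, where $0<\delta<1/2$ is a constant. The strategy knows a destination $z$, but $g$ does not depend on it. We show that the best achievable relative Hamming distance to $z$ is $2\delta(1-\delta)$. For every $\eta>0$, one specially constructed objective brings RLS within distance $(2\delta(1-\delta)+\eta)N$ of any $z$ in $O(N^2\log N)$ iterations with high probability, using no feedback. Conversely, from a uniformly random start and for almost all $z$, reaching distance $(2\delta(1-\delta)-\eta)N$ takes exponential time, for every strategy and every subexponential collection of such pairs. We also find the threshold for exponentially large collections. Finally, if the exploration probability is at most $N^{-1-\alpha}$ for a constant $\alpha>0$, another fixed pair steers RLS exactly to any point in expected polynomial time. Selection between these two objectives simulates every black-box algorithm with polynomial overhead.**

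## I. Introduction

This paper is about the power and the limits of selecting between auxiliary objectives. We first recall how such objectives are used and what is known about selecting them. We then explain the question and compare our answer with earlier results. The remaining sections contain the model, the proofs and a discussion.

### A. Auxiliary Objectives and Their Selection

An evolutionary algorithm may find good values of a *target* objective sooner if it sometimes compares individuals by other, *auxiliary* objectives. These can be optimized simultaneously [2] or changed during the run [3]. In the EA+RL method [4], a reinforcement learning agent decides which objective is used in each iteration.

The agent has little control over the search. It cannot choose the mutation, edit the individual or restore an earlier one. With two objectives, it contributes one bit per iteration, and random exploration corrupts that bit.

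### B. Known Runtime Results

Greedy Q-learning can ignore the obstructive objective ZeroMax on OneMax [5], [7], and it can exploit a supporting objective on XdivK [6].

Our starting point is the paper of Buzdalov and Buzdalova [1], which considers *all* strategies for choosing between OneMax and ZeroMax. It shows that RLS needs exponential time if ZeroMax is always chosen with probability at least a constant $\delta>0$. It also raises two further matters: runs which only need a sufficiently good solution, and exploration probabilities which decrease with $N$.

Choosing between $g$ and $-g$ is the same as choosing between the only-improving and only-worsening acceptance operators. Bendahi et al. [8] showed that switching between these operators gives polynomial running times on a class of functions with a constant number of successive local optima. For the selection of mutation operators, an asymptotically optimal learning hyper-heuristic is known on LeadingOnes [9]. In biology, switching between empirical fitness landscapes has been proposed as a way to steer evolution [10].

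### C. Motivation and Comparison with Previous Papers

The runtime results above concern particular benchmarks. They do not say what objective selection can do in general, or how much of this survives exploration. We answer both questions for auxiliary objectives that are fixed in advance.

Suppose that a strategy wants to bring RLS close to a point $z$. It cannot pass $z$ to the objective, so the information has to be kept in the individual, where exploration keeps damaging it. We show that this causes two losses. The individual can remember $z$ only up to relative distance $\delta$, and it then fluctuates at relative distance $\delta$ around the remembered point. Together these give $2\delta(1-\delta)$.

One designed pair $g,-g$ comes arbitrarily close to this value (Theorem 2). From a random start, no subexponential family of pairs beats it by a constant in subexponential time, except for an exponentially small fraction of destinations (Theorem 5). When exploration has probability at most $N^{-1-\alpha}$, one designed pair makes objective selection as strong as unrestricted black-box optimization [20], up to a polynomial factor (Corollary 8).

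Our objectives are artificial, and we do not claim that Q-learning finds the strategies. As in [1], the subject is the best possible strategy.

Several ingredients are borrowed:

- The codes come from Shannon's random coding arguments [11], the squaring argument for the covering radius [12] and nested linear codes [13].
- Keeping data in noisy components by continual correction goes back to [14], and the master–slave shift register is a standard circuit.
- Sending a program through a single global parameter resembles temperature programming in self-assembly [15].
- The lower bound uses Han's entropy inequality [11] and the change-of-measure method for strong converses [16].
- The exact construction is related to long path functions [17] and to storing data in the search point [18].

## II. Problem and Algorithm

We write $d(x,y)$ for the Hamming distance and $|x|$ for the number of ones. Logarithms and entropies are binary, $h$ is the binary entropy function, and
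$$a*b=a(1-b)+b(1-a).$$
Constants in asymptotic notation may depend on the fixed parameters, and $N$ is assumed to be large.

### A. Description of Objectives

An *objective* is a real function on $\{0,1\}^N$ that takes different values on any two neighboring points. A *portfolio* is a list $g_1,\dots,g_k$ of objectives, each available together with its opposite. The setting of [1] has $k=1$ and $g_1=\text{OneMax}$.

Our constructions first define an integer function $\varphi$, possibly with ties, and then set
$$g(x)=2^N\varphi(x)+\mathrm{bin}(x), \tag{1}$$
where $\mathrm{bin}(x)$ is the integer with binary representation $x$. This preserves all strict inequalities of $\varphi$. Moreover, the value $g(x)$ determines $x$.

### B. RLS Controlled by a Strategy

**Algorithm 1** RLS with selection of objectives

1. Start from a point $x$.
2. For $t=0,1,2,\dots$:
   - The strategy chooses an index $j$ and a probability $q_t$.
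   - Let $G=-g_j$ with probability $q_t$, and $G=g_j$ otherwise.
   - *Propose* a uniformly random position $i$, and let $y$ be $x$ with bit $i$ flipped.
   - If $G(y)\ge G(x)$, set $x\leftarrow y$.

A *strategy* may use the destination $z$, the portfolio, the entire history and its own randomness.

**Definition 1.** *A strategy is **δ-bounded** if always $\delta\le q_t\le 1-\delta$.*

This is the two-sided version of the notion in [1]. Every ε-greedy agent that selects between $g$ and $-g$ is $(\varepsilon/2)$-bounded.

**Definition 2.** *A **schedule** is a strategy for which $j$ and all $q_t$ are fixed before the run.*

In EA+RL, exploration may also select the target or further objectives. The next definition covers this case.

**Definition 3.** *A strategy is run **with ε-exploration** if each iteration is, independently with probability $\varepsilon$, an **accident**. In an accident the position is proposed as usual, but the decision to accept is arbitrary.*

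The *preferred value* of bit $i$ is the one that gives the larger value of $g_j$ when the other bits are kept. An iteration of Algorithm 1 thus sets a random bit to its preferred value with probability $1-q_t$, and to the other value with probability $q_t$.

Throughout, $L=\lceil 6N\ln N\rceil$. A given position is missed by $L$ given iterations with probability at most $N^{-6}$.

## III. Analysis of Steering

### A. The Case of an Objective Tailored to the Destination

We begin with a baseline in which the portfolio may depend on $z$.

**Proposition 1.** *Let $0<\delta\le1/2$ and let the starting point be uniformly random. For every portfolio, every δ-bounded strategy and every fixed time, $d(x,z)$ stochastically dominates $\mathrm{Bin}(N,\delta)$. In particular, $z$ is visited within $T$ iterations with probability at most $(T+1)(1-\delta)^N$.*

*Proof:* Condition on the sequence of proposed positions. Bits that were never proposed differ from $z$ independently with probability $1/2$. Consider the other bits in the order of their last proposals. Given everything that happened earlier, each is set to the wrong value with probability at least $\delta$. ∎

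This is a form of the exponential lower bound of [1]. The objective $-d(x,z)$ with $q_t=\delta$ gives exactly the distribution $\mathrm{Bin}(N,\delta)$ once all positions have been proposed. So a tailored objective achieves relative distance $\delta$.

### B. One Pair of Objectives for All Destinations

From now on the portfolio does not depend on $z$. For $\delta\in(0,1/2)$ and $R\ge0$, define $\rho\in[0,\delta]$ by
$$h(\rho)=\max\{h(\delta)-R,\,0\}. \tag{2}$$
The main case is $R=0$. Then the portfolio below is a single pair, $\rho=\delta$, and $\delta*\rho=2\delta(1-\delta)$.

**Theorem 2.** *Fix $\delta\in(0,1/2)$, $R\ge0$ and $\eta>0$. There is a portfolio of at most $2^{RN}$ objectives such that, for every $z$, some δ-bounded schedule of $O(N^2\log N)$ iterations ends with*
$$d(x,z)\le(\delta*\rho+\eta)N$$
*with probability $1-O(1/N)$, from every starting point. The schedule uses only probabilities $q_t\in[\delta,\delta+\eta]$.*

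*The objectives and schedules are computable in polynomial time from a binary matrix with $O(\log^2N)$ entries. A random matrix is suitable with probability $1-o(1)$.*

The scheme of the construction is as follows. A small block of bits measures the current value of $q_t$. Its readings drive a shift register, which writes codewords into the remaining blocks. These blocks then correct their own errors.

We first prepare the codes. Call a word $\xi$ *correctable* for a linear code $C$ if $|\xi\oplus c|\ge|\xi|+3$ for all nonzero $c\in C$. Changing ones of $\xi$ to zeros preserves this property.

**Lemma 3.** *Fix $q,\rho'\in(0,1/2)$ and $R\ge0$ with $h(\rho')>h(q)-R$. For large $n$ there are linear codes $C\subseteq C'\subseteq\{0,1\}^n$ with $|C'|/|C|\le2^{Rn}$ such that:*

1. *a word with independent bits, each equal to one with probability at most $q$, is correctable for $C$ with probability $1-e^{-\Omega(n)}$;*
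2. *every word is within distance $\rho'n$ of $C'$.*

*Proof:* Choose $\beta>0$ with $h(q)+2\beta<1$ and $h(\rho')\ge h(q)-R+4\beta$. Let
$$a=\lfloor(1-h(q)-2\beta)n\rfloor,\qquad a'=a+\lfloor Rn\rfloor.$$
Take $a'$ independent uniformly random generators. The first $a$ span $C$, and all of them span $C'$. We show that both properties hold with probability $1-o(1)$.

For the first property, monotonicity lets us assume that all bit probabilities equal $q$. With probability $1-e^{-\Omega(n)}$, the ball of radius $|\xi|+2$ around $\xi$ has at most $2^{(h(q)+\beta)n}$ points. Each nontrivial combination of generators is uniform. So this ball contains a nonzero word of $C$ with probability at most $2^{-\beta n}$. Markov's inequality over the choice of $C$ gives the claim.

For the second property, first use only $a'-\lceil\log n\rceil$ generators. Their nontrivial combinations are pairwise independent, and a fixed ball of radius $\rho'n$ contains at least $2^{\beta n}$ of them in expectation. By Chebyshev's inequality, it contains none with probability at most $2^{-\beta n}$. Hence, with probability $1-o(1)$, the set $U$ of uncovered words has density $u\le n^{-2}$.

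Adding a random generator $v$ replaces $U$ by $U\cap(U\oplus v)$, whose expected density is $u^2$. With probability at least $1-1/n$, the new density $u'$ satisfies $nu'\le(nu)^2$. After $\lceil\log n\rceil$ such steps the density is below $2^{-n}$, so no word is uncovered. ∎

*Proof of Theorem 2:* Choose $\rho'$ with $\rho<\rho'<\min\{\rho+\eta/2,1/2\}$. Choose $\lambda>0$ so small that
$$5\lambda\le\eta,\qquad \delta+5\lambda<1/2,\qquad h(\rho')>h(\delta+5\lambda)-R.$$
Let $n=\lceil K\log N\rceil$ for a large constant $K$, and apply Lemma 3 with $q=\delta+5\lambda$.

**The objective.** Let $s=n+\lceil\log N\rceil$. Split the individual into blocks of length $n$, in this order:

- a *sensor*;
- *masters* and *slaves* $M_1,S_1,M_2,S_2,\dots,M_s,S_s$;
- as many *data blocks* $D_1,D_2,\dots$ as fit.

Only $O(\log^2N)$ bits lie outside the data blocks.

If the sensor contains $w$ ones, its *reading* $\ell$ is the element of $\{0,1,2,3,4\}$ nearest to $(w/n-\delta)/\lambda$. Let $\mathrm{maj}$ denote the majority bit of a block. Ties in these two definitions are broken in any fixed way. The majority bits of the $s$ slaves spell an address $a$ and a word $v\in\{0,1\}^n$.

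Table I assigns to each block a set of *admissible* words. This set depends only on earlier blocks.

TABLE I. ADMISSIBLE WORDS

| Block | A single admissible word | Otherwise |
|---|---|---|
| sensor | $0^n$, always | |
| $M_1$ | $0^n$ if $\ell\le1$, and $1^n$ if $\ell=4$ | $\{0^n,1^n\}$ |
| $M_i$, $i\ge2$ | $\mathrm{maj}(S_{i-1})^n$ if $\ell\le1$ | $\{0^n,1^n\}$ |
| $S_i$ | $\mathrm{maj}(M_i)^n$ if $\ell\ge3$ | $\{0^n,1^n\}$ |
| $D_i$ | $v$ if $\ell=0$ and $a=i$ | $C$ |

Number all blocks $1,\dots,B$, and let $\varphi_b(x)\in[0,n]$ be the distance from block $b$ to its admissible set. Define $g$ by (1) with
$$\varphi(x)=-\sum_{b=1}^{B}(n+1)^{B-b}\varphi_b(x).$$
Since $2^n$ is polynomial in $N$, this is computable in polynomial time.

A flip in block $b$ leaves earlier terms unchanged. It changes the sum of later terms by less than $(n+1)^{B-b}$. Therefore, *if the flip changes $\varphi_b$, the preferred value is the one with smaller $\varphi_b$.*

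**The noise.** The schedule will consist of $O(N)$ *stages* of $3L$ iterations each. A stage of *level* $\ell\in\{0,\dots,4\}$ uses $q_t=\delta+\ell\lambda$. Consecutive levels differ by one.

Let $\xi_i=1$ if $-g$ was used at the most recent proposal of position $i$, and $\xi_i=0$ otherwise. With probability $1-O(1/N)$, every position is proposed in every $L$ consecutive iterations. Fix a sequence of proposals with this property.

At any time $t\ge L$, the $\xi_i$ are then independent. The parameter of $\xi_i$ is the probability $q$ used at the last proposal of $i$. There are $O(N^3)$ pairs of a time and a block. For large $K$, Hoeffding's inequality and Lemma 3 show that, with probability $1-O(1/N)$, the following holds for all $t\ge L$ and for the restriction $\xi_b$ of $\xi$ to every block $b$:

- $|\xi_b|/n$ is within $\lambda/5$ of the average of its $n$ parameters;
- $\xi_b$ is correctable for $C$.

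Assume this from now on. Since $\delta+5\lambda<1/2$, each $\xi_b$ is also correctable for $\{0^n,1^n\}$.

Say that block $b$ *stores* $c$ if its content is $c\oplus\xi_b$. A master or slave that stores $0^n$ or $1^n$ has the corresponding majority bit, and we say that it stores this bit. We use two facts.

- *Writing.* If $c$ is the only admissible word during $L$ consecutive iterations, then the block stores $c$ afterwards. Indeed, every bit has been updated with preferred value $c_i$.
- *Holding.* Suppose that the block stores $c$, and its admissible set is either $\{c\}$ or one of the two codes and contains $c$. Then it stores $c$ after the next iteration. Indeed, by correctability, $c$ is the nearest admissible word to the block and to all its neighbors. So the preferred values are the bits of $c$.

From time $L$ on, the sensor stores $0^n$. Hence the reading always equals the level of the current or the previous stage. After the first $L$ iterations of a stage, it equals the current level.

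**Shifting in a bit.** The schedule starts with a stage of level 1. To shift in a zero, it uses levels $2,3,2,1$. To shift in a one, it uses levels $2,3,4,3,2,1$.

We claim that after $j$ shifts:

- the slaves $S_1,\dots,S_{\min(j,s)}$ store the last bits shifted in, the newest first;
- each master that immediately follows one of these slaves stores the same bit as that slave;
- $M_1$ stores zero.

This holds for $j=0$ by writing. Consider the next shift, and only the blocks covered by the claim.

1. In the first stage of level 2, the readings are 1 or 2. Slaves hold. Masters either hold or are directed to the bit they already store.
2. In the stage of level 3, the readings are 2 or 3. Masters hold, and each slave is written with the bit of its master.
3. In the stage of level 4, if present, the readings are 3 or 4. After $2L$ iterations $M_1$ stores one, and after $3L$ iterations so does $S_1$. The other masters hold, so their slaves keep their bits.
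4. On the way down to level 2, every block either holds or is directed to the bit it stores.
5. In the final stage, the readings are 2 or 1. Slaves hold, $M_1$ is written with zero, and each other master is written with the bit of the preceding slave.

This proves the claim. The reading is never 0 during a shift, so data blocks that store a codeword keep it.

**Writing the data.** To write $c_i\in C$ into $D_i$, shift in the $s$ bits of $(i,c_i)$ and then use levels $0,1$. The slaves hold during these two stages. Block $D_i$ stores $c_i$ at the end of the first stage and keeps it during the second. All other data blocks have admissible set $C$ throughout.

Do this for every data block, and stop after the last stage of level 0. This takes $O(sN/n)=O(N)$ stages. At the end, the data bits equal $c\oplus\xi$, where $c$ is any prescribed concatenation of codewords.

**The portfolio.** Fix representatives of the cosets of $C$ in $C'$. The portfolio consists of the translates $g(x\oplus u)$, where $u$ is a representative on each data block and zero elsewhere. There are at most $2^{RN}$ of them. RLS on a translate is the translate of RLS on $g$.

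By Lemma 3, we can choose $u$ and $c$ so that $c\oplus u$ is within relative distance $\rho'$ of $z$ on each data block. The run ends with $c\oplus u\oplus\xi$ on the data bits.

Given only the proposals, the final $\xi_i$ are independent with parameter $\delta$. So the distance from $c\oplus u\oplus\xi$ to the data bits of $z$ has mean at most $(\delta*\rho')N$. It exceeds its mean by $N^{2/3}$ with probability $o(1/N)$. The remaining bits contribute $O(\log^2N)$, and $\delta*\rho'\le\delta*\rho+\eta/2$. ∎

With a weaker constant, the construction also works when exploration can select arbitrary further objectives, including the target.

**Corollary 4.** *Fix $0<\varepsilon\le1/100$. There is an objective $g$ such that, for every $z$, some schedule of $O(N^2\log N)$ iterations, run with ε-exploration from any starting point, ends within distance $26\varepsilon N$ of $z$ with probability $1-O(1/N)$.*

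*Proof:* Use the same construction with $\delta=R=0$, $\lambda=4\varepsilon$ and $\rho'=24\varepsilon$. Now let $\xi_i$ indicate that the last update of bit $i$ gave the non-preferred value.

We have $\xi^-\le\xi\le\xi^+$, where $\xi^-$ marks last updates that used $-g$ and were not accidents, and $\xi^+$ additionally marks all accidents. Given the proposals, each of $\xi^-$ and $\xi^+$ has independent bits, with parameters within $\lambda/4$ of the scheduled ones.

Apply the noise estimates to $\xi^-$ and $\xi^+$. Correctability passes from $\xi^+$ to $\xi$. The readings remain correct because $\lambda/4+\lambda/5<\lambda/2$. So writing and holding work as before. At the end, each data block is within distance $(24\varepsilon+\lambda/4+\lambda/5)n=25.8\varepsilon n$ of the corresponding block of $z$. ∎

### C. A Lower Bound for Any Portfolio and Any δ-Bounded Strategy

We now show that the accuracy in Theorem 2 cannot be improved, even with full feedback and unlimited computation.

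**Theorem 5.** *Fix $\delta\in(0,1/2)$, $R\ge0$ and $\eta>0$, and define $\rho$ by (2). There is $c>0$ such that the following holds for every portfolio of at most $2^{(R+c)N}$ objectives and a uniformly random starting point.*

*For all but a $2^{-cN}$ fraction of destinations $z$, every δ-bounded strategy reaches*
$$d(x,z)\le(\delta*\rho-\eta)N$$
*within $2^{cN}$ iterations with probability at most $2^{-cN}$.*

The proof has three steps. Exploration keeps the entropy of the individual, given $z$, at about $h(\delta)N$ or more. Thus the individual says too little about $z$ for the preferred values to be closer to $z$ than $\rho N$. Finally, the individual follows the preferred values with additional noise $\delta$.

To get an exponentially small probability, we carry out these steps after conditioning on success. This needs the following continuity estimate.

**Lemma 6.** *Let $P$ and $P'$ be laws of a pair $(V,W)$ on a finite set, where $V$ is a bit. Suppose that one of the two Kullback–Leibler divergences between them is at most $\kappa$. Then, for $0<\gamma\le1/2$,*
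$$H_P(V\mid W)\le H_{P'}(V\mid W)+3\gamma+C_\gamma\kappa,\qquad C_\gamma=\frac{\log^2(2/\gamma)}{4\gamma}.$$

*Proof:* Put $p(v\mid w)=(1-\gamma)P'(v\mid w)+\gamma/2$, with any conditional law where $P'(w)=0$. Then
$$H_P(V\mid W)\le \mathbb E_P[-\log p],\qquad \mathbb E_{P'}[-\log p]\le H_{P'}(V\mid W)+2\gamma.$$
The function $-\log p$ takes values in $[0,\log(2/\gamma)]$. By Pinsker's inequality, the two expectations differ by at most $\sqrt\kappa\log(2/\gamma)\le\gamma+C_\gamma\kappa$. ∎

*Proof of Theorem 5:* Every $q_t\in[\delta,1-\delta]$ is a mixture of $\delta$ and $1-\delta$. So we may assume that the strategy selects one of the $2k$ signed objectives, $J_t$, which is then inverted with probability exactly $\delta$.

Let $X_t$ be the individual. Let $Y_t$ be the vector of its $N$ preferred values under $J_t$, which is a function of $(X_t,J_t)$. The iteration replaces bit $I_t$ by $Y_t(I_t)\oplus E_t$. Here $I_t$ is uniform and $E_t$ is Bernoulli with parameter $\delta$. They are independent of each other and of the history
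$$\mathcal F_t=(Z,X_0,J_0,I_0,E_0,\dots,J_t),$$
where $Z$ is the destination.

Fix any strategy for each destination, and let $Z$ be uniform. We show that, for a small constant $b>0$, if $\log(2k)\le(R+b)N$, then for every fixed $T$
$$\Pr[d(X_T,Z)\le(\delta*\rho-\eta)N]<2^{-bN}. \tag{3}$$

Suppose not, and let $Q$ be the law of the process conditioned on this event. Its divergence from the original law is at most $bN$. All entropies and expectations below refer to $Q$ unless stated otherwise.

Let $Q'_t$ be the law under which $\mathcal F_t$ is distributed as in $Q$, and $(I_t,E_t)$ is drawn afresh from its original law. Let $\kappa_t$ be the divergence of the $Q$-law of $(\mathcal F_t,I_t,E_t)$ from $Q'_t$. The chain rule for divergence gives
$$\sum_{t<T}\kappa_t\le bN,\qquad H(Z,X_0)\ge(2-b)N. \tag{4}$$
In particular, both $H(Z)$ and $H(X_0\mid Z)$ are at least $(1-b)N$.

**The entropy of the individual.** Put $H_t=H(X_t\mid Z)$. Write $I=I_t$, and let $W$ consist of $Z$, $I$ and all bits of $X_t$ except bit $I$. Since only bit $I$ can change,
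$$H_{t+1}\ge H(X_{t+1}\mid Z,I)=H(X_t\mid Z,I)-H(X_t(I)\mid W)+H(X_{t+1}(I)\mid W).$$
We estimate the three terms, for a constant $\gamma$ chosen below.

1. Given $Z$, the mutual information of $X_t$ and $I$ is at most $\log N-H(I\mid\mathcal F_t)\le\kappa_t$. So the first term is at least $H_t-\kappa_t$.
2. Under $Q'_t$, the entropy in the second term is
$$\frac1N\sum_{i=1}^N H\big(X_t(i)\mid Z,\ (X_t(i'))_{i'\ne i}\big)\le \frac{H_t}{N},$$
by the chain rule and because conditioning reduces entropy. By Lemma 6, under $Q$ it is at most $H_t/N+3\gamma+C_\gamma\kappa_t$.
3. The third term is at least $H(E_t\mid\mathcal F_t,I)$, which equals $h(\delta)$ under $Q'_t$. By Lemma 6, under $Q$ it is at least $h(\delta)-3\gamma-C_\gamma\kappa_t$.

Hence
$$H_{t+1}\ge\Big(1-\frac1N\Big)H_t+h(\delta)-6\gamma-(2C_\gamma+1)\kappa_t.$$
Iterating and using (4), we get for all $t\le T$
$$H_t\ge N\big(h(\delta)-6\gamma-(2C_\gamma+2)b\big). \tag{5}$$

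**The preferred values.** Put $r_t=\mathbb E\,d(Y_t,Z)/N$. By subadditivity of entropy and concavity of $h$,
$$\begin{aligned}
Nh(r_t)&\ge H(Z\oplus Y_t)\ge H(Z\mid Y_t)\ge H(Z\mid X_t,J_t)\\
&\ge H(Z)+H_t-H(X_t)-\log(2k)\\
&\ge H_t-(R+2b)N.
\end{aligned}$$
Together with (5), this gives
$$h(r_t)\ge h(\delta)-R-6\gamma-(2C_\gamma+4)b.$$
Choose first $\gamma$ and then $b$ sufficiently small. By (2), we then have $r_t\ge\rho-\eta/2$ for all $t<T$. We also require $\gamma+b/\gamma<\eta/2$.

**The distance.** Put $d_t=\mathbb E\,d(X_t,Z)$. Under $Q'_t$, the expected change of the distance is $-d_t/N+\delta*r_t$. The change lies in $[-1,1]$, so passing to $Q$ alters its expectation by at most $2\sqrt{\kappa_t}\le\gamma+\kappa_t/\gamma$. The map $r\mapsto\delta*r$ is increasing with slope at most one. Thus
$$d_{t+1}\ge\Big(1-\frac1N\Big)d_t+\delta*\rho-\frac\eta2-\gamma-\frac{\kappa_t}{\gamma}.$$

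Initially, $Nh(d_0/N)\ge H(X_0\mid Z)\ge(1-b)N$. Since $\delta*\rho<1/2$, this gives $d_0\ge(\delta*\rho)N$ for small $b$. Iterating and using (4),
$$d_T\ge\Big(\delta*\rho-\frac\eta2-\gamma-\frac b\gamma\Big)N>(\delta*\rho-\eta)N.$$
This contradicts the definition of $Q$, and (3) follows.

Finally, take $c=b/4$. Summing (3) over $T\le2^{cN}$ bounds the success probability, averaged over $Z$, by $2^{-2cN}$. The strategies were arbitrary. So at most a $2^{-cN}$ fraction of destinations can have a strategy with success probability above $2^{-cN}$. ∎

### D. Exact Steering When Exploration Is Rare

By Proposition 1, a δ-bounded strategy cannot hit a given point from a random start in polynomial time if $\delta=\omega(\log N/N)$. We show that this exponent of $N$ is the right one, even when a single pair of objectives has to serve all points.

**Theorem 7.** *Fix $\alpha>0$. There is an injective, polynomial-time computable objective $g$ with the following property. For every $z$, one can compute in polynomial time a periodic schedule which, run with ε-exploration for any $\varepsilon\le N^{-1-\alpha}$, visits $z$ in expected $N^{O(1)}$ iterations from every starting point.*

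The previous construction uses too much redundancy for this purpose. Here we protect almost all bits by one syndrome of $O(\log N)$ bits. Commands are sent by causing a constant number of errors on purpose.

*Proof:* Let $r=\lceil3/\alpha\rceil$ and $\tau=14r+2$. The parity checks of a binary BCH code give a polynomial-time computable linear map
$$\mathrm{syn}:\{0,1\}^N\to\{0,1\}^{\tau\lceil\log(N+1)\rceil}$$
that is injective on words of weight at most $\tau$ [19]. We apply it to shorter words by padding with zeros.

**The objective.** The individual consists of:

- two *mode* bits;
- three *phase* bits, where $000,001,011,111,110,100$ encode phases $0,\dots,5$ and form an induced cycle;
- two *registers* $A$ and $B$, each holding an index, a syndrome and a parity bit;
- the *data* $y\in\{0,1\}^n$.

The first three parts have $m=O(\log N)$ bits in total, and $n=N-m$. A register is *valid* if it has even weight. We write a valid register as $(i,\sigma)$.

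For a valid $A=(i,\sigma)$, let $e_A$ be the unique word of weight at most $\tau$ with $\mathrm{syn}(y\oplus e_A)=\sigma$, if it exists. It can be found by enumeration. We call $y\oplus e_A$ the *corrected data*, and define $e_B$ in the same way.

Suppose that $A$ is valid and that $e_A$ exists and has even weight. We call the individual *idle* if $|e_A|\le2r$. We call it *active* if $2r<|e_A|\le14r$ and $1\le i\le n$.

An active individual carries the *command* 0 if $|e_A|\le8r$, and the command 1 otherwise. Let $y'$ be its corrected data with bit $i$ set to the command, and put
$$\mathrm{next}=(i+1,\mathrm{syn}(y')).$$
In mode 00, the function $\varphi$ is given by Table II.

TABLE II. VALUES OF $\varphi$ IN MODE 00

| Phase | Condition | $\varphi$ |
|---|---|---|
| 0 | active, $A=B$ | $0$ |
| 1 | active | $N-d(B,\mathrm{next})$ |
| 2 | active, $B=\mathrm{next}$ | $2N$ |
| 3 | $B$ valid, $e_B$ exists | $3N-d(A,B)-\lvert e_B\rvert$ |
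| 4 | idle, $A=B$, $e_A=0$ | $4N$ |
| 4 | idle, $A=B$, $e_A\ne0$ | $0$ |
| 5 | idle, $A=B$ | $5N$ |
| 0 | idle, $A=B$ | $6N$ |

We call the points in the last row *rest points*.

Let $F(y)$ be the contents of the phase bits and registers given by phase 0 and $A=B=(n+1,\mathrm{syn}(y))$. In mode 11, if $|y|$ is even, let $\varphi$ be the Hamming distance from the phase bits and registers to $F(y)$.

At all remaining points, $\varphi=-1$. Define $g$ by (1).

**Behavior under $g$.** Consider a point listed in Table II. Flips of mode bits, and flips that leave the phase cycle, are rejected. Outside phase 3, a data flip makes $|e_A|$ odd and a flip in $A$ makes $A$ invalid, so both are rejected. Outside phase 1, a flip in $B$ is rejected.

Comparing the rows of the table gives the remaining moves.

- From an active point in phase 0, the only move is to phase 1.
- In phase 1, $B$ moves toward $\mathrm{next}$. The move to phase 2 becomes possible when they are equal.
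- From phase 2, the only move is to phase 3. At this moment $y\oplus e_B=y'$ and $|e_B|\le|e_A|+1$.
- In phase 3, provided $|e_B|<\tau$, register $A$ moves toward $B$ and the data move toward $y\oplus e_B$. The move to phase 4 becomes possible when both have arrived.
- From phase 4, the search moves to phase 5. If $e_A\ne0$, it may instead return to phase 3.
- From phase 5, it moves to a rest point, where it stays.

Suppose that every position is proposed in every $L$ consecutive iterations. Then each visit to a phase before rest lasts at most $2L$ iterations. So $12L$ iterations of $g$ lead from any of these situations to a rest point.

**Writing one bit.** Start at a rest point with index $i\le n$. A *stage* begins with a *burst* of pairs of iterations, each pair using $-g$ and then $g$. The burst has $2r$ pairs for command 0 and $5r$ pairs for command 1. It is followed by $(r+1)(12L+2)$ iterations of $g$.

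Call an iteration *critical* if it belongs to the burst, is an accident, or immediately follows an accident. Call the stage *good* if:

1. it has at most $r$ accidents;
2. no accident occurs in the burst, in the last iteration, or immediately after another accident;
3. every position is proposed in every $L$ consecutive iterations;
4. every critical iteration proposes a data bit outside the current error word, which is $e_B$ in phase 3 and $e_A$ otherwise.

The first condition fails with probability $O((N^{-\alpha}\log N)^r)=o(1/N)$. The second fails with probability $O(\varepsilon+L\varepsilon^2)=o(1/N)$, and the third also fails with probability $o(1/N)$. Until some condition fails, there are at most $12r$ critical iterations. Each violates the fourth condition with probability at most $(m+\tau)/N$. So, whatever the past, a stage that starts at a rest point is good with probability $1-O(\log N/N)$.

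Consider a good stage. The first iteration of a pair adds an error and lowers $\varphi$ to $-1$, so $-g$ accepts it. The second adds another error and returns to a nonnegative value, so $g$ accepts it. After the burst, $|e_A|$ lies in $[4r,6r]$ for command 0 and in $[10r,12r]$ for command 1.

Outside phase 3, an accident and the following iteration either change nothing or add two errors in the same way. In phase 3, they add at most one error. So accidents add at most $2r$ errors in the whole stage. It follows that:

- the command and the value of $\mathrm{next}$ do not change before phase 3;
- $|e_B|\le14r+1<\tau$ throughout phase 3;
- once phase 3 has been completed, there are at most $2r$ errors for the rest of the stage.

The stage contains $12L$ consecutive iterations of $g$ that are not critical. These lead to a rest point, and later accidents only lead to other rest points. The stage therefore ends at a rest point with index $i+1$, and its corrected data have bit $i$ set to the command and are otherwise unchanged.

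**One period.** When $q_t=1/2$, each particular flip has probability $1/(2N)$, and staying in place has probability $1/2$. So a fixed constant number of such iterations reaches any given point within that distance with probability $N^{-O(1)}$. We call this a *short jump*.

Let $y^*$ be a word of even weight within distance one of the data part of $z$. A period of the schedule has five parts. Outside the second part there are $O(L)$ iterations, and they contain no accident with probability $1-o(1)$. We condition on this.

1. Use $q_t=1/2$ for $L$ iterations. Given that all positions are proposed, the result is uniform. So with probability at least $2^{-m-1}$ it is a rest point with index 1.
2. Write $y^*$ in $n$ stages. All of them are good with probability at least $(1-O(\log N/N))^n=N^{-O(1)}$.
3. Make a short jump that removes the at most $2r$ errors and sets the mode to 11. The data are now $y^*$, and the phase bits and registers equal $F(y^*)$.
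4. Use $g$ for $N$ iterations. The data and the mode stay fixed. A phase or register bit ends up different from $F(y^*)$ exactly if it is proposed. Suppose that $z$ differs from $F(y^*)$ in $p\le m$ of these bits. Exactly those are proposed with probability at least
$$\frac{N(N-1)\cdots(N-p+1)}{N^p}\Big(1-\frac mN\Big)^N=N^{-O(1)}.$$
5. Make a short jump to $z$, which is now at distance at most three.

A period has $O(N^2\log N)$ iterations. It ends at $z$ with probability at least $N^{-O(1)}$, whatever its starting point. Repeating it proves the theorem. ∎

**Corollary 8.** *Let $g$ and $\varepsilon$ be as in Theorem 7. Suppose that a black-box algorithm optimizes every function in some class with at most $T$ queries in expectation. Then a strategy that selects between $g$ and $-g$, run with ε-exploration, makes RLS visit an optimum of every function in that class in expected $T\cdot N^{O(1)}$ iterations. The strategy observes only the target value and the $g$-value of the current individual.*

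*Proof:* The strategy simulates the algorithm. To answer a query $z$, it runs the schedule for $z$ until it observes the value $g(z)$. Since $g$ is injective, the current individual is then $z$, and its target value answers the query. The expected cost of each query is $N^{O(1)}$, whatever the past. ∎

Conversely, RLS under any such strategy is itself a black-box algorithm, so the two models are polynomially equivalent.

One auxiliary objective without its opposite does not suffice for all targets and starting points. If the target has a strict local, non-global optimum at the maximum of that objective, RLS can never leave this point.

## IV. Discussion

### A. The Fixed Target Perspective

It was suggested in [1] that random exploration may be acceptable when a sufficiently good solution is enough. Our results say how good that solution can be.

Take the target $N-d(x,z)$, a uniformly random start and a δ-bounded strategy. If the target can be selected, the fitness threshold between polynomial and exponential time is $(1-\delta)N$, by Section III-A.

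If the target serves only as feedback, and selection is between two opposite objectives fixed in advance, the best possible threshold is $(1-2\delta(1-\delta))N$. The strategy need not be told $z$ here. In $L$ iterations with $q_t=1/2$, every bit is flipped with high probability. The value (1) identifies each flip, and the change of the target reveals the corresponding bit of $z$. Theorem 2 then applies, and Theorem 5 gives the matching bound for almost all $z$.

For an ε-greedy agent with $\varepsilon=0.1$, the two thresholds are $0.95N$ and $0.905N$. By (2), closing this gap with a fixed portfolio requires $2^{(h(\delta)-o(1))N}$ objectives.

### B. What Remains Open?

For exact steering, the largest tolerable $\delta$ is determined only up to the exponent of $N$. We do not know whether one pair can serve all destinations when $\delta$ is of order $1/N$ or $\log N/N$. We also do not know whether the $O(N^2\log N)$ iterations in Theorem 2 are close to optimal.

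Theorem 5 uses a random starting point and the fact that exploration can invert the selected objective. When exploration selects other objectives, Corollary 4 gives accuracy $O(\varepsilon)$, but we have not determined the best constant.

## V. Conclusion

We have proved the following about RLS with auxiliary objectives that are fixed before the destination is known.

- For constant $\delta\in(0,1/2)$ and $\eta>0$, one designed pair $g,-g$ and a δ-bounded schedule bring RLS within distance $(2\delta(1-\delta)+\eta)N$ of any destination in $O(N^2\log N)$ iterations with high probability.
- The constant $2\delta(1-\delta)$ is optimal. From a uniformly random start, any constant improvement takes exponential time for almost all destinations, for every δ-bounded strategy and every subexponential portfolio. With $2^{RN}$ objectives, the threshold is $\delta*\rho$, where $h(\rho)=\max\{h(\delta)-R,0\}$.
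- With exploration probability at most $N^{-1-\alpha}$, selection within one designed pair reaches any point exactly in expected polynomial time and simulates any black-box algorithm with polynomial overhead.
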